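# SPULTRA Revisited: A Short Convergence Proof for Low-Dose CT Reconstruction with Statistical and Learned Image Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPULTRA algorithm of Ye, Ravishankar, Long, and Fessler reconstructs low-dose CT images using a shifted-Poisson likelihood and a union of learned sparsifying transforms. This paper gives a short, self-contained proof of its convergence theorem. Every conclusion follows from the optimality conditions of the two update steps, with limits taken along a single subsequence. The original proof also quotes the result that optimum-curvature parabolas majorize the negative log-likelihood. We prove that result by a second-derivative test, which also covers concave nondecreasing beam-hardening polynomials. Two one-voxel examples show that for unrestricted polynomials both majorization and the theorem can fail.

**Index Terms.** Inverse problems, transform learning, shifted-Poisson model, majorization-minimization, nonconvex optimization.

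## I. Introduction

Lowering the X-ray dose in computed tomography (CT) makes the measurements noisier, so reconstruction depends more heavily on the statistical model and the image prior. Ye et al. [1] proposed SPULTRA, which pairs a shifted-Poisson (SP) model of the raw counts with the union of learned transforms (ULTRA) regularizer [2]. The resulting cost is nonconvex and discontinuous. Their main theorem states that the cost values converge, that the image increments vanish, and that all accumulation points are partial optimizers of equal cost. Below we review the arguments available for such a result and explain how ours is simpler.

### A. Background

A complete proof has two ingredients. The first is that the quadratic surrogates majorize the data-fidelity term. Ye et al. take this from Erdoğan and Fessler [3], who introduced the optimum curvature for the mono-energetic model. The proof in [3] studies the shape of the first derivative through the sign of the third, and it distinguishes convex from nonconvex terms. Tilley et al. [4, App. B] list the resulting criteria. The model in [3] does not include the beam-hardening polynomial used in [1].

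The second ingredient is the analysis of accumulation points. Here [1] builds on work of Ravishankar and Bresler [5], [6]. It shows that the supports of the sparse codes stabilize along subsequences. It then extracts nested and shifted subsequences, passes to a limiting surrogate, and identifies the limits by uniqueness of that surrogate's minimizer. A further extraction shows that the increments vanish.

General theories of block methods offer another route. Razaviyayn et al. [7] treat continuous costs with jointly continuous surrogates. Discontinuous penalties are handled through sufficient-decrease inequalities by Bolte et al. [8], Chouzenoux et al. [9], and Hien et al. [10]. These three works use a quadratic decrease in every block. The sparse coding step of SPULTRA has no such guarantee, because at a tie the codes and labels can jump without changing the cost.

### B. Contributions

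We shorten both ingredients.

For majorization, we observe that the *positive part* of the second derivative is nonincreasing. It then suffices to examine a minimum point of the gap between the parabola and the function. This needs no third derivative and no separate nonconvex case, and it allows beam hardening.

For the accumulation points, one variational inequality gives descent, vanishing increments, and stationarity in the image. One chain of inequalities gives both the common cost value and the optimality of the codes and labels. There are no nested subsequences, limiting surrogates, uniqueness arguments, or stabilizing supports. We also need no bound on the code increments and no continuity of the curvatures.

Two of the devices used are standard: sufficient decrease from strong convexity, and the combination of lower semicontinuity with a minimizing property. They appear in [8]–[10], and the closest version is [10, Thms. 3 and 6]. Our point is that SPULTRA needs the first only for the image and the second only for the codes and labels. No result of these papers is invoked in the proofs.

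### C. Organization

Sections II and III recall the cost and the algorithm. Section IV states the results, Section V gives the counterexamples, and Section VI concludes. Complete proofs are in Section VII, after the references.

## II. Problem Formulation for SPULTRA

The image $x$ lies in the box $\mathcal X=[0,x_{\max}]^{N_p}$, and the system matrix $A\in\mathbb R^{N_d\times N_p}$ has nonnegative entries. Let $Y_i\ge0$ be the shifted counts, $I_0>0$ the incident intensity, and $\sigma^2\ge 0$ the electronic noise variance. The SP data-fidelity term is

$$
\mathsf L(x)=\sum_{i=1}^{N_d}h_i([Ax]_i),\qquad
h_i(l)=I_0e^{-f_i(l)}+\sigma^2-Y_i\log\big(I_0e^{-f_i(l)}+\sigma^2\big). \tag{1}
$$

The polynomial $f_i(l)=s_{1i}l+s_{2i}l^2$ models beam hardening. The mono-energetic case is $f_i(l)=l$.

Let $P_j$ extract the $j$th of $\tilde N$ patches, and let $\Omega_1,\dots,\Omega_K$ be the learned square transforms. Patch $j$ has a code $z_j$ and a class label $\Gamma_j\in\{1,\dots,K\}$. We collect all codes and labels in $u=(Z,\Gamma)$. With positive parameters $\beta,\tau_j,\gamma_c$, the regularizer is

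$$
\mathsf R(x,u)=\beta\sum_{j=1}^{\tilde N}\tau_j\Big(\|\Omega_{\Gamma_j}P_jx-z_j\|_2^2+\gamma_c^2\|z_j\|_0\Big). \tag{2}
$$

The objective is

$$
G(x,u)=\begin{cases}\mathsf L(x)+\mathsf R(x,u),&x\in\mathcal X,\\ +\infty,&\text{otherwise.}\end{cases} \tag{P0}
$$

It is lower semicontinuous because $\|\cdot\|_0$ is. For fixed $u$, it is continuous in $x$ on $\mathcal X$.

The Hessian of $\mathsf R$ in $x$ is

$$
B_\Gamma=2\beta\sum_j\tau_jP_j^T\Omega_{\Gamma_j}^T\Omega_{\Gamma_j}P_j .
$$

As in the proof in [1], we work in the setting where $B_\Gamma$ is positive definite. This holds for invertible transforms and patches that cover the image, since $d^TB_\Gamma d=0$ then forces every $P_jd=0$, and so $d=0$. There are finitely many $\Gamma$, so a single $\mu>0$ satisfies $B_\Gamma\succeq\mu I$ for all of them.

## III. Algorithm

Starting from $(x^0,u^0)$ with $x^0\in\mathcal X$, SPULTRA repeats the following steps. We write $G^n=G(x^n,u^n)$ and $l_i^n=[Ax^n]_i$.

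### A. Surrogate Function Design

Each $h_i$ is replaced by the tangent parabola

$$
q_i^n(l)=h_i(l_i^n)+\dot h_i(l_i^n)(l-l_i^n)+\tfrac12w_i^n(l-l_i^n)^2. \tag{3}
$$

Its weight is $w_i^n=c_i(l_i^n)$, where $c_i$ is the optimum curvature of [3]:

$$
c_i(a)=\left[\,2\,\frac{h_i(0)-h_i(a)+a\dot h_i(a)}{a^2}\right]_+\quad(a>0),\qquad c_i(0)=[\ddot h_i(0)]_+. \tag{4}
$$

Here $[t]_+=\max\{t,0\}$. Ye et al. also describe two numerical safeguards: capping the weight at $c_i(0)$, and raising a zero weight to a fixed small $\epsilon>0$. Our results hold with or without either one.

Taylor's theorem with Lagrange remainder gives

$$
c_i(a)=[\ddot h_i(\xi)]_+\quad\text{for some }\xi\in[0,a]. \tag{5}
$$

Since the $l_i^n$ lie in a compact interval, the weights are nonnegative and bounded.

### B. Image Update Step

The exact update is

$$
x^{n+1}\in\arg\min_{x\in\mathcal X}F_n(x),\qquad F_n(x)=\sum_iq_i^n([Ax]_i)+\mathsf R(x,u^n). \tag{6}
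$$

Let $g(x,u)=\nabla\mathsf L(x)+\nabla_x\mathsf R(x,u)$. The $\ell_0$ term does not enter $g$, so $g$ is continuous in $(x,u)$. Expanding the quadratic $F_n$ about $x^n$ gives

$$
F_n(x^n+d)=G^n+\langle g^n,d\rangle+\tfrac12\langle H^nd,d\rangle, \tag{7}
$$

where $g^n=g(x^n,u^n)$ and $H^n=A^T\operatorname{diag}\{w_i^n\}A+B_{\Gamma^n}$. The matrices $H^n$ are bounded and satisfy $H^n\succeq\mu I$.

### C. Sparse Coding and Clustering Step

The codes and labels are updated by

$$
u^{n+1}\in\arg\min_uG(x^{n+1},u). \tag{8}
$$

The problem separates over patches and, for each choice of label, over code entries. Each entry of $z_j^{n+1}$ is either zero or the corresponding transform coefficient (hard thresholding). Hence

$$
\|z_j^{n+1}\|_2\le\max_k\|\Omega_kP_jx^{n+1}\|_2. \tag{9}
$$

Ties may be broken in any way.

## IV. Convergence Analysis

The analysis in [1] starts from the majorizer condition $h_i\le q_i^n$ on $[0,\infty)$; see [1, Sec. VII-A]. We use it only at the next iterate:

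$$
h_i(l_i^{n+1})\le q_i^n(l_i^{n+1})\qquad\text{for all }i,n. \tag{M}
$$

The following is Theorem 1 of [1] with this premise made explicit. The coefficients of $f_i$ are arbitrary.

**Theorem 1.** *Let $\{(x^n,Z^n,\Gamma^n)\}$ be generated by SPULTRA from any initialization, with exact image updates and surrogates satisfying (M). Then:*

1. *The iterates are bounded, $G^n$ decreases monotonically to a finite limit $G^*=G^*(x^0,Z^0,\Gamma^0)$, and $\|x^{n+1}-x^n\|_2\to0$.*
2. *Every accumulation point $(x^*,Z^*,\Gamma^*)$ satisfies*
$$
G(x^*,Z^*,\Gamma^*)=G^*,\qquad (Z^*,\Gamma^*)\in\arg\min_{Z,\Gamma}G(x^*,Z,\Gamma).
$$
3. *Every accumulation point satisfies*
$$
0\in\partial_xG(x,Z^*,\Gamma^*)\big|_{x=x^*}.
$$

We prove Part 3 for the Fréchet subdifferential, for which $0\in\partial\psi(x^*)$ means $\psi(x)\ge\psi(x^*)+o(\|x-x^*\|_2)$. It therefore also holds for the larger limiting subdifferential [11, Def. 8.3]. If the algorithm is started outside $\mathcal X$, then $G^0=+\infty$ and $x^1\in\mathcal X$, and the argument applies from $n=1$.

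The next lemma establishes (M) directly from the model.

**Lemma 1.** *Suppose that $s_{2i}\le0$ and $\dot f_i(\ell)\ge0$, so that $f_i$ is concave and nondecreasing on $[0,\ell]$. If $l_i^n\in[0,\ell]$, then $h_i\le q_i^n$ on $[0,\ell]$.*

For $f_i(l)=l$, every $\ell$ is allowed. This recovers the result quoted from [3], and Theorem 1 then holds with no further condition.

With beam hardening, (M) holds whenever each $f_i$ is concave and nondecreasing on an interval $[0,\ell_i]$ containing the line integrals $l_i^n$. The choice $\ell_i=x_{\max}\sum_jA_{ij}$ always contains them. This is the physical shape of a beam-hardening curve: attenuation grows with thickness at a decreasing rate.

## V. Counterexamples

The statement in [1] does not restrict $s_{1i}$ and $s_{2i}$. If it is read with arbitrary coefficients and without the majorizer condition, it is false. The examples below show this, and they show that neither hypothesis of Lemma 1 can simply be deleted. They are not used in the proofs.

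### A. Framework

Take one voxel, one ray, one patch, and one class, with $A=P_1=\Omega_1=1$. Set

$$
Y=1,\quad\sigma=0,\quad x_{\max}=5,\quad\gamma_c=6,\quad\beta\tau_1=\tfrac1{100},\quad\epsilon\le\tfrac1{100},\quad z^0=0.
$$

Since $\gamma_c>x_{\max}$, all codes are zero. Thus $G=h(x)+x^2/100$ on $[0,5]$, where $h=I_0e^{-f}+f-\log I_0$, and

$$
\dot F_n(x)=\dot h(x^n)+w^n(x-x^n)+x/50,\qquad w^n\le\max\{c(x^n),\epsilon\}.
$$

The signs of $\dot F_n$ found below are strict, so both examples persist for small $\sigma>0$.

### B. An Increasing Polynomial That Is Not Concave

Let $I_0=2$, $f(l)=l+l^2$, and $x^0=0$. Then $\dot h(0)=-1$ and $\ddot h(0)=0$. If $x^n=0$, we get $\dot F_n(5)\le-1+0.05+0.1<0$, so $x^{n+1}=5$.

Put $\delta=2e^{-30}$. Then $h(5)-h(0)=28+\delta$ and $\dot h(5)=11(1-\delta)$, so $c(5)=(54-112\delta)/25$. If $x^n=5$, we get $\dot F_n(0)>11(1-\delta)-54/5>0$, so $x^{n+1}=0$.

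The iterates therefore alternate between $0$ and $5$. The objective oscillates, the increments do not vanish, and neither accumulation point is stationary.

### C. A Concave Polynomial Used Beyond Its Maximum

Let $I_0=1$, $f(l)=2l-l^2$, and $x^0=3/2$. Here $\dot h(3/2)=e^{-3/4}-1<-1/2$ and $h(3/2)>h(0)=1$, so $c(3/2)=0$. It follows that $\dot F_0(5)<-0.5+0.035+0.1<0$, so $x^1=5$. The objective rises from $G^0<2$ to $G^1>e^{15}-15$.

## VI. Conclusions

The convergence theorem for SPULTRA follows directly from the optimality conditions of its two steps. The majorization behind it follows from the monotonicity of $[\ddot h_i]_+$, which holds for the mono-energetic model and for concave nondecreasing beam-hardening polynomials. Like the original theorem, the result concerns exact image updates. It does not cover the finitely many ordered-subsets iterations used in practice.

# Supplementary Materials

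## VII. Proof of the Convergence Theorem

### A. Preliminaries: Proof of Lemma 1

Put $a=l_i^n$ and drop the indices $i$ and $n$.

*1) The function $[\ddot h]_+$ is nonincreasing on $[0,\ell]$.* Define

$$
t=I_0e^{-f},\qquad r=1-\frac{Y}{t+\sigma^2},\qquad p=r+\frac{Yt}{(t+\sigma^2)^2}=1-\frac{Y\sigma^2}{(t+\sigma^2)^2}.
$$

Differentiating (1) gives $\dot h=-t\dot fr$ and, since $s_2\le0$,

$$
\ddot h=t\,\big(\dot f^{\,2}p+2|s_2|\,r\big). \tag{10}
$$

On $[0,\ell]$, the functions $t$, $\dot f^{\,2}$, $p$, and $r$ are nonincreasing, with $t>0$ and $r\le p$. Suppose that $\ddot h(l)>0$. Then $p(l)>0$, since otherwise both terms in (10) would be nonpositive. Moving left from $l$ therefore cannot decrease $\dot f^{\,2}p$, $r$, or $t$. So $\ddot h\ge\ddot h(l)$ on $[0,l]$, which proves the claim.

*2) The parabola lies above $h$.* By (5) and step 1,

$$
[\ddot h(a)]_+\le c(a)\le c(0).
$$

The cap is therefore inactive, and $w\ge c(a)$. The gap $e=q-h$ thus satisfies

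$$
e(a)=\dot e(a)=0,\qquad \ddot e(a)\ge0,\qquad e(0)\ge0,
$$

where the last inequality follows from (4).

Suppose that the minimum of $e$ on $[0,\ell]$ is negative, and let it be attained at $b$. Then $b\ne0$. If $b<a$, then $b$ is an interior minimum, so $\ddot e(b)\ge0$. Hence in every case $\ddot e=w-\ddot h$ is nonnegative at $\min\{a,b\}$. Since $w\ge0$, step 1 shows that it stays nonnegative to the right of that point. So $e$ is convex between $a$ and $b$, and

$$
e(b)\ge e(a)+\dot e(a)(b-a)=0,
$$

a contradiction. ∎

### B. Proof of Theorem 1 - Part 1

The images lie in the compact set $\mathcal X$, the labels lie in a finite set, and the codes obey (9). The iterates are therefore bounded.

Let $d^n=x^{n+1}-x^n$. By (7), the first-order condition for (6) on the convex set $\mathcal X$ is

$$
\langle g^n+H^nd^n,\;x-x^{n+1}\rangle\ge0\qquad\text{for all }x\in\mathcal X. \tag{11}
$$

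Taking $x=x^n$ gives $\langle g^n,d^n\rangle\le-\langle H^nd^n,d^n\rangle$. Applying (8), (M), and (7) in turn, we obtain

$$
G^{n+1}\le G(x^{n+1},u^n)\le F_n(x^{n+1})\le G^n-\tfrac{\mu}{2}\|d^n\|_2^2. \tag{12}
$$

Since $G^n\ge\min_{\mathcal X}\mathsf L>-\infty$, the values $G^n$ decrease to a finite limit $G^*$. Then (12) forces $d^n\to0$.

### C. Proof of Theorem 1 - Part 2

Let $(x^{n_k},u^{n_k})\to(x^*,u^*)$, with $n_k\ge1$. For every $u$,

$$
G(x^*,u^*)\;\le\;G^*=\lim_kG(x^{n_k},u^{n_k})\;\le\;\lim_kG(x^{n_k},u)=G(x^*,u). \tag{13}
$$

The first inequality is lower semicontinuity, the second is (8), and the final equality is continuity in $x$. The two ends of (13) show that $u^*$ minimizes $G(x^*,\cdot)$. Taking $u=u^*$ shows that $G(x^*,u^*)=G^*$.

### D. Proof of Theorem 1 - Part 3

Along the same subsequence, $g^{n_k}\to g^*=g(x^*,u^*)$. Since $d^n\to0$ and the $H^n$ are bounded, (11) becomes in the limit

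$$
\langle g^*,x-x^*\rangle\ge0\qquad\text{for all }x\in\mathcal X.
$$

Therefore, for $x\in\mathcal X$,

$$
G(x,u^*)-G(x^*,u^*)=\langle g^*,x-x^*\rangle+o(\|x-x^*\|_2)\ge o(\|x-x^*\|_2).
$$

Outside $\mathcal X$ the left side is $+\infty$. Hence $0\in\partial_xG(x,u^*)|_{x=x^*}$. ∎
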